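# A Short Proof of the Regret Bound for the Safe Dual Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short, self-contained proof of the theorem of Turan and Alizadeh that their safe dual gradient method (SDGM) keeps demand feasible at every iteration and incurs $\mathcal O(\sqrt T)$ regret. The original argument rests on a smoothness theorem for the dual function and on the descent lemma. Ours needs neither: it 1) applies the demand estimate behind feasibility a second time, backward in time, and 2) evaluates each price update at the demand that follows it. The regret bound then comes from summing one scalar inequality. We recover the full theorem with a smaller constant, in which the spectral radius no longer appears. The same computation shows that the SDGM has $\mathcal O(\log T)$ regret under harmonic step sizes.

## I. INTRODUCTION

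In network utility maximization (NUM), users with private utilities share resources of limited capacity, and a coordinator steers their demand through prices [1], [2]. Standard dual methods may overload the network before they converge, which is unacceptable in systems such as power grids. The SDGM of Turan and Alizadeh [3] avoids this by combining a shrinking safety margin with asymmetric, sign-based price updates. Their main result [3, Theorem 1] is that no capacity is ever exceeded and that the regret after $T$ iterations is $\mathcal O(\sqrt T)$, with explicit constants.

The regret proof in [3] imports from [4] that the dual function has a Lipschitz gradient, with a constant given by a spectral radius. It then applies the descent lemma, partitions the constraints into three classes, and estimates each class and a quadratic remainder. We show that the elementary estimate already needed for feasibility can replace these tools. This paper contributes the following:

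- We prove [3, Theorem 1] for the same algorithm and parameters, with a smaller constant. The proof invokes no result from [3] or [4], and it uses neither strong duality nor differentiability of the dual function.
- As a by-product, we obtain $\mathcal O(\log T)$ regret by changing only the step-size schedule.

Two observations drive the simplification. First, a bounded price cut causes a bounded rise in demand. Read forward in time, this gives feasibility. Read backward, it shows that a nearly tight constraint is still nearly tight one iteration later. Second, a price cut either has full length or ends at price zero. Hence, if regret is charged *after* the update, truncated cuts cost nothing and need no separate estimate.

**Related work:** Two lines of research bear on our proof.

1. *Safe pricing:* The closest work is [3], which contains the only earlier proof of the theorem that we know. From it we retain the induction for feasibility, the bound on regret by price times slack, and the summation by parts. Later papers design other algorithms for bandit feedback [5], general convex constraints [6], and nonstationary utilities [7]. The method of [6] already attains $\mathcal O(\log T)$ regret, on more general feasible sets. It estimates the Jacobian of the price response and requires utilities with Lipschitz first and second derivatives, which our logarithmic bound does not.

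2. *Sign-based and conditional gradient methods:* Sign descent is usually analyzed through smoothness [8]. Using convexity at the new iterate instead is a known device, applied to unconstrained sign descent in [9, Lemma E.1]. Inequality (8) below is an instance of it. What we add is inequality (9), which handles the margins, the unequal steps and the truncations together. The recursion behind the logarithmic bound is of the type familiar from Frank–Wolfe methods [10].

**Paper Organization:** Section II fixes the model and Section III recalls the algorithm. All proofs are in Section IV, and Section V concludes.

**Notation and Basic Definitions:** We write $[n]=\{1,\dots,n\}$, and $e_m$ for the all-ones vector in $\mathbb R^m$. The Euclidean norm is $\|\cdot\|$, the 1-norm is $\|\cdot\|_1$, and the spectral radius is $\rho(\cdot)$. Vector inequalities hold entrywise.

**Definition 1.** For $\mu>0$, we call a differentiable function $g$ *$\mu$-strongly concave* on an interval if $g'(u)-g'(v)\ge\mu(v-u)$ for all $u<v$ in that interval.

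## II. PROBLEM SETUP

Following [3], we consider the problem

$$
\max_{x\in\mathcal X}\ f(x)=\sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad Ax\le c. \tag{1}
$$

Here $A\in\{0,1\}^{m\times n}$, $c\in\mathbb R_+^m$, and $\mathcal X$ is a product of closed, possibly unbounded intervals $\mathcal X_i\subseteq\mathbb R_+$. Each $f_i$ is increasing and concave. The feasible set $\overline{\mathcal X}=\{x\in\mathcal X: Ax\le c\}$ is compact, and $x^\star$ denotes an optimal point, with value $f^\star$.

**Assumption 1.** Each $f_i$ is $\mu$-strongly concave on the interval $\{x_i:x\in\overline{\mathcal X}\}$.

Slater's condition, which is also assumed in [3], will not be needed.

A user facing the price $p$ demands $\arg\max_{z\in\mathcal X_i}\{f_i(z)-pz\}$. As in [3], this response is taken to be well defined at the posted prices. It is nonincreasing in the price: if $z,z'$ are the responses to $p,p'$, adding their two optimality inequalities gives $(p-p')(z-z')\le0$.

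The regret of a sequence of demands $x^1,x^2,\dots$ is

$$
R(T)=\sum_{t=1}^T\big(f^\star-f(x^t)\big).
$$

## III. SAFE DUAL GRADIENT METHOD

The method has a price cap $\overline\lambda\ge 0$ and downward step sizes $\gamma_-^t>0$. Throughout, its upward step sizes and safety margins are those prescribed in [3]:

$$
\gamma_+^t=(m-1)\gamma_-^t,\qquad \Delta^t=\gamma_-^t w,\qquad\text{where } w=\frac{AA^Te_m}{\mu}. \tag{2}
$$

> **Algorithm 1** (SDGM [3]). Start from $\lambda^1=\overline\lambda e_m$. For $t=1,2,\dots$:
>
> 1. Post the price $p_i^t=[A^T\lambda^t]_i$ to each user $i$. Observe the demand $x^t$ and the slack $s^t=c-Ax^t$.
> 2. For each $j\in[m]$, set
>
> $$
> \lambda_j^{t+1}=\begin{cases}\max\{0,\ \lambda_j^t-\gamma_-^t\}&\text{if } s_j^t>\Delta_j^t\quad\text{(minus step)},\\[2pt] \min\{\overline\lambda,\ \lambda_j^t+\gamma_+^t\}&\text{if } s_j^t\le\Delta_j^t\quad\text{(plus step)}.\end{cases}
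> $$

The cap satisfies the same requirement as in [3, Assumption 3].

**Assumption 2.** Whenever $\lambda_j^t=\overline\lambda$, we have $s_j^t\ge0$.

Write $\delta^t=\lambda^{t+1}-\lambda^t$. The update rule gives

$$
0\le\lambda_j^t\le\overline\lambda,\qquad -\gamma_-^t\le\delta_j^t\le\gamma_+^t. \tag{3}
$$

## IV. FEASIBILITY AND REGRET ANALYSIS

We begin with one estimate on how demand responds to prices. It is used once for feasibility and once for regret.

### A. Feasibility Analysis

Strong concavity is available only on the feasible set. We therefore state the estimate at an intermediate point, so that it applies before the next iterate is known to be feasible.

**Lemma 1.** *Let $t,u$ be two iterations with $\lambda^t-\lambda^u\le he_m$, where $h\ge0$. If $x^t$ is feasible and $y$ is a feasible point of the segment from $x^t$ to $x^u$, then $Ay\le Ax^t+hw$.*

*Proof:* Suppose $y_i>x_i^t$, so that $x_i^t<y_i\le x_i^u$. A concave function is nonincreasing to the right of a maximizer and nondecreasing to its left. Thus $f_i'(x_i^t)\le p_i^t$ and $f_i'(y_i)\ge p_i^u$, and Assumption 1 yields

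$$
\mu(y_i-x_i^t)\le p_i^t-p_i^u\le h[A^Te_m]_i .
$$

The inequality between the outer terms is trivial when $y_i\le x_i^t$. Multiplying by the nonnegative matrix $A/\mu$ proves the claim. ∎

**Proposition 1.** *For any positive step sizes $\gamma_-^t$, all iterates $x^t$ of Algorithm 1 are feasible. Moreover,*

$$
s_j^{t+1}\le m\Delta_j^t\quad\text{if constraint } j \text{ takes a plus step at time } t. \tag{4}
$$

*Proof:* Assumption 2 makes $x^1$ feasible. Suppose that $x^t$ is feasible but $x^{t+1}$ is not, and let $y$ be the last feasible point on the segment from $x^t$ to $x^{t+1}$. Then $[Ay]_j=c_j<[Ax^{t+1}]_j$ for some $j$. Neither kind of step allows this:

1. If $j$ takes a minus step, Lemma 1 with $h=\gamma_-^t$ gives $[Ay]_j\le[Ax^t]_j+\Delta_j^t<c_j$.
2. If $j$ takes a plus step, Assumption 2 excludes $\lambda_j^{t+1}=\overline\lambda$, so $\delta_j^t=(m-1)\gamma_-^t$. The other $m-1$ dual variables fall by at most $\gamma_-^t$ each. Hence no user with $A_{ji}=1$ sees a lower price, and $[Ax^{t+1}]_j\le[Ax^t]_j\le c_j$.

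So all iterates are feasible. Now apply Lemma 1 from time $t+1$ back to time $t$, with $y=x^t$ and $h=\gamma_+^t$. This gives $s^{t+1}\le s^t+(m-1)\Delta^t$, which implies (4). ∎

### B. Regret Analysis

We can now prove the main theorem of [3].

**Theorem 1.** *Run Algorithm 1 with $\gamma_-^t=\gamma/\sqrt t$, where $\gamma>0$. Then every iterate is feasible, and for every $T\ge1$,*

$$
R(T)\le\frac{\overline\lambda^2\|c\|_1\sqrt T}{\gamma}+2C_0\gamma\sqrt T,\qquad C_0=\frac{\|c\|_1}{4}+\frac{\overline\lambda m\|A^Te_m\|^2}{\mu}. \tag{5}
$$

*In particular, (5) holds with $C_0$ replaced by the constant of [3],*

$$
C=\|c\|_1+\frac{\overline\lambda m\big(\|A^Te_m\|^2+\rho(A^TA)(m-1)^2/\mu\big)}{\mu}\ \ge\ C_0. \tag{6}
$$

*Proof:* Feasibility is Proposition 1, so $0\le s^t\le c$. Define the primal and dual gaps

$$
r_t=f^\star-f(x^t)\ge0,\qquad V_t=f(x^t)+\langle\lambda^t,s^t\rangle-f^\star .
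$$

The demand $x^t$ maximizes $f(x)+\langle\lambda^t,c-Ax\rangle$ over $\mathcal X$. Comparing it with $x^\star$ gives $V_t\ge 0$, and hence

$$
0\le V_t\le r_t+V_t=\langle\lambda^t,s^t\rangle\le\overline\lambda\|c\|_1. \tag{7}
$$

Comparing it with $x^{t+1}$ gives

$$
-\langle\delta^t,s^{t+1}\rangle\le V_t-V_{t+1}. \tag{8}
$$

The core of the proof is that, for every constraint $j$,

$$
\gamma_-^t\lambda_j^{t+1}s_j^{t+1}\le\overline\lambda\Big[-\delta_j^ts_j^{t+1}+m\Delta_j^t\,(\gamma_-^t+\delta_j^t)\Big]. \tag{9}
$$

To see this, recall from (3) that $\gamma_-^t+\delta_j^t\ge0$ and $\lambda_j^{t+1}\le\overline\lambda$.

- In a minus step, $\delta_j^t\le0$, and either $\delta_j^t=-\gamma_-^t$ or $\lambda_j^{t+1}=0$. Thus $\gamma_-^t\lambda_j^{t+1}\le-\overline\lambda\delta_j^t$, and the first term in the bracket suffices.
- In a plus step, $m\Delta_j^t\ge s_j^{t+1}$ by (4), so the bracket is at least $\gamma_-^ts_j^{t+1}$.

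Put $a_t=\overline\lambda/\gamma_-^t$, $a_0=0$, and $K=\overline\lambda m\|w\|_1=\overline\lambda m\|A^Te_m\|^2/\mu$. Divide (9) by $\gamma_-^t$, sum over $j$, and use (7) and (8):

$$
r_{t+1}+V_{t+1}\le a_t(V_t-V_{t+1})+K\gamma_-^t+\overline\lambda m\langle w,\delta^t\rangle .
$$

Sum this over $1\le t<T$ and add $r_1+V_1\le\overline\lambda\|c\|_1$. The terms $\langle w,\delta^t\rangle$ telescope to $\langle w,\lambda^T-\lambda^1\rangle\le0$, because the dual variables start at the cap. Dropping this sum and the nonpositive multiple of $V_T$, we obtain

$$
R(T)\le\overline\lambda\|c\|_1+\sum_{t=1}^{T-1}(a_t-a_{t-1}-1)V_t+K\sum_{t=1}^{T-1}\gamma_-^t. \tag{10}
$$

Now take $\gamma_-^t=\gamma/\sqrt t$. Then $a_t=\overline\lambda\sqrt t/\gamma$ is nondecreasing, so by (7) the first sum is at most $a_{T-1}\overline\lambda\|c\|_1$. The second sum is at most $2\gamma\sqrt T$. Therefore

$$
R(T)\le\|c\|_1\Big(\overline\lambda+\frac{\overline\lambda^2\sqrt{T-1}}{\gamma}\Big)+2K\gamma\sqrt T .
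$$

This implies (5), since $\overline\lambda\le\frac{\overline\lambda^2}{2\gamma\sqrt T}+\frac{\gamma\sqrt T}{2}$ and $\sqrt{T-1}+\frac1{2\sqrt T}\le\sqrt T$. ∎

**Remark 1.** In [3], the descent lemma contributes the term $Lm(\gamma_+^t)^2/\gamma_-^t=Lm(m-1)^2\gamma_-^t$, where $L=\rho(A^TA)/\mu$. This term acquires an additional factor $1/\mu$ between equations (28) and (31) of that paper, a step that is not justified when $\mu>1$. Since $C_0$ has no such term, Theorem 1 establishes the bound as printed in [3] for every $\mu>0$.

The derivation of (10) holds for all positive step sizes, and one choice makes its first sum vanish.

**Corollary 1.** *Let $\overline\lambda>0$ and run Algorithm 1 with $\gamma_-^t=\overline\lambda/t$. Then every iterate is feasible, and for every $T\ge1$,*

$$
R(T)\le\overline\lambda\|c\|_1+\frac{\overline\lambda^2m\|A^Te_m\|^2}{\mu}\,(1+\ln T).
$$

*Proof:* Use Proposition 1 and (10), with $a_t=t$ and $\sum_{t<T}1/t\le1+\ln T$. ∎

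## V. CONCLUSIONS

We derived both guarantees of the SDGM from one elementary estimate on the users' price response, applied once in each direction of time. This removes the smoothness analysis of the dual function and improves the constant. It also shows that the $\sqrt T$ rate can be lowered to $\log T$ through the step-size schedule alone. The argument relies on $A$ being binary, and we do not know whether a comparably short analysis exists for constraint matrices with entries of both signs.

## REFERENCES

[1] F. P. Kelly, A. K. Maulloo, and D. K. H. Tan, "Rate control for communication networks: shadow prices, proportional fairness and stability," *Journal of the Operational Research Society*, vol. 49, no. 3, pp. 237–252, 1998.

[2] D. P. Palomar and M. Chiang, "A tutorial on decomposition methods for network utility maximization," *IEEE Journal on Selected Areas in Communications*, vol. 24, no. 8, pp. 1439–1451, 2006.

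[3] B. Turan and M. Alizadeh, "Safe dual gradient method for network utility maximization problems," arXiv:2208.04446, 2022.

[4] A. Beck, A. Nedić, A. Ozdaglar, and M. Teboulle, "An $O(1/k)$ gradient method for network resource allocation problems," *IEEE Transactions on Control of Network Systems*, vol. 1, no. 1, pp. 64–73, 2014.

[5] S. Hutchinson, B. Turan, and M. Alizadeh, "Safe pricing mechanisms for distributed resource allocation with bandit feedback," arXiv:2307.15785, 2023.

[6] B. Turan, S. Hutchinson, and M. Alizadeh, "A safe first-order method for pricing-based resource allocation in safety-critical networks," arXiv:2310.03808, 2023.

[7] B. Turan, S. Hutchinson, and M. Alizadeh, "Safe dynamic pricing for nonstationary network resource allocation," *Proceedings of Machine Learning Research*, vol. 242, pp. 155–167, 2024.

[8] J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, and A. Anandkumar, "signSGD: Compressed optimisation for non-convex problems," in *International Conference on Machine Learning*, 2018.

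[9] D. Medyakov, S. Stanko, G. Molodtsov, P. Zmushko, G. Evseev, E. Petrov, and A. Beznosikov, "Sign-SGD via parameter-free optimization," arXiv:2506.03725, 2025.

[10] M. Jaggi, "Convex optimization without projection steps," arXiv:1108.1170, 2011.
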